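# A Short Proof of Pointwise Optimality in Single Destination Dynamic Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

The subject of this work is the minimum delay routing problem for a single destination network with constant link capacities, no inputs and unity weightings in the cost. Shats and Segall showed that an optimal solution minimizes the total amount of stored traffic at every instant.

We give a short, self-contained proof, valid for all measurable controls and all nonnegative initial conditions. As in the work of Hajek and Ogier, the dynamic solution is obtained from a static flow. The proof consists of two extremal choices, each tested by changing the flow on one link, and one limit. It uses no costates, multipliers, augmenting paths, flow decomposition or max-flow min-cut theorem.

We also deduce the convergence of the Shats–Segall algorithm. If the network can be emptied and has $n$ nodes besides the destination, the algorithm solves at most $n+1$ linear programs.

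# Chapter 1. Introduction

## 1.1 Basic Concepts

Segall's model [G1] treats the messages waiting in a network as a fluid, and measures delay by the time integral of the stored amount. For one destination and unity weightings, the report of Shats and Segall [G2] rests on its Theorem 4.2: no feasible trajectory ever stores less traffic than the optimal one. Its minimum time theorem and the convergence of its algorithm (Theorems 4.3 and 4.7) both depend on this fact. The proof in [G2] is an induction on the number of switches. It draws on structural results obtained earlier from the optimality conditions for state-constrained control.

The closest later work is that of Hajek and Ogier [G3] and of Sasaki and Hajek [G4]. They solve a static problem with convex cost and linear constraints, and convert its solution into an optimal control by *flow relaxation*. We follow this plan, and the credit for it is theirs.

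In the literature on flows over time, the same property is called *earliest arrival*. In discrete time it follows from the lexicographically maximal flows of Minieka [F1] and Megiddo [F2] in a time-expanded network; see Baumann and Skutella [F3]. Fleischer [F4] treats the case without transit times by parametric maximum flows.

## 1.2 The Dynamic Model

The network has nodes $1,\dots,n$, a destination $d$, and a finite set $L$ of directed links between distinct nodes. No link leaves $d$. Link $(i,k)$ has a finite capacity $C_{ik}\ge 0$. A *flow* is a point of the box

$$U=\{u:\ 0\le u_{ik}\le C_{ik}\ \text{ for all }(i,k)\in L\}.$$

The net outflow of node $i\ne d$ under a flow $u$ is

$$r_i(u)=\sum_{k:(i,k)\in L}u_{ik}-\sum_{k:(k,i)\in L}u_{ki}.$$

In the notation of [G2], $r(u)=-Bu$. Sums over $i$ run over $1,\dots,n$ unless otherwise indicated. Vector inequalities are componentwise, and $y^+=\max(y,0)$.

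Fix an initial condition $a\ge0$. A *feasible trajectory* is a function

$$x(t)=a-\int_0^t r(u(\tau))\,d\tau,\qquad t\ge0, \tag{1.1}$$

with $u(\cdot)$ measurable, $u(t)\in U$ and $x(t)\ge0$ for all $t$. A control given on a finite interval is continued by zero. We write $X(t)=\sum_i x_i(t)$, and similarly $X^*$ and $X^\circ$ for trajectories $x^*$ and $x^\circ$.

A *solution* is a feasible trajectory that vanishes from some finite time on. It is *optimal* if it minimizes the total delay

$$J=\int_0^\infty X(t)\,dt$$

among all solutions. This is Problem 2.2 of [G2].

## 1.3 Research Overview

### 1.3.1 Objective and Approach

We look for a trajectory in which each queue falls at a constant rate until it is empty. The rates are chosen to maximize a weighted sum of logarithms. The derivative of this sum with respect to a link flow is the difference between the emptying times of the two ends of the link. As a result, the nodes that are still occupied at a given time form a set that has been drained at the greatest possible rate from the start.

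The logarithmic objective is that of Eisenberg and Gale [C1], used for rate allocation by Kelly [C2]. The connection between separable convex objectives and nested tight sets appears in Fujishige [C3].

### 1.3.2 Synopsis

Chapter 2 contains the whole proof of the main theorem. Chapter 3 applies the theorem to the algorithm of [G2], and Chapter 4 discusses the argument.

### 1.3.3 Contributions

The main theorem is known, and the contribution is its proof.

(a) A shift by $\varepsilon$ leaves the bounds on individual links as the only active constraints of the static problem. Optimality is then read from the sign of a partial derivative. Initially empty nodes and nodes cut off from the destination need no separate treatment.

(b) The passage from the static flow to a control is reduced to one minimal choice.

(c) The convergence theorem of [G2] is obtained with an explicit bound on the number of steps.

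# Chapter 2. Pointwise Optimality for Single Destination Networks with Unity Weightings

## 2.1 Introduction

The first lemma says that nonnegative draining rates can be lowered at will. The second supplies the rates. The first statement is a familiar consequence of flow decomposition [F5], but a direct proof is shorter.

## 2.2 Theoretical Background

**Lemma 2.1**

*If $f\in U$ and $0\le s\le r(f)$, then $s=r(g)$ for some $g\in U$.*

**Proof**

On the nonempty compact set $\{g\in U: r(g)\ge s\}$, choose $g$ minimizing $\sum_{(i,k)\in L} g_{ik}$. Suppose that $r_i(g)>s_i$ for some $i$. Since $s_i\ge0$, some link $(i,k)$ has $g_{ik}>0$. A small decrease of $g_{ik}$ keeps $r_i\ge s_i$ and lowers no other net outflow. This contradicts the choice of $g$.

□ Lemma 2.1

**Lemma 2.2**

*There is a flow $f\in U$ with $r(f)\ge0$ such that every feasible trajectory satisfies*

$$X(t)\ \ge\ \sum_i\big(a_i-t\,r_i(f)\big)^+\qquad\text{for all }t\ge0. \tag{2.1}$$

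**Proof**

For $\varepsilon>0$, let $f^\varepsilon$ maximize

$$\Phi(u)=\sum_i (a_i+\varepsilon)\log\big(r_i(u)+\varepsilon\big)$$

over the flows $u\in U$ for which all $r_i(u)>-\varepsilon$. A maximizer exists because $u=0$ qualifies, $U$ is compact, and $\Phi\to-\infty$ as any $r_i(u)\to-\varepsilon$. Put

$$T_i=\frac{a_i+\varepsilon}{r_i(f^\varepsilon)+\varepsilon},\qquad T_d=0 .$$

At $f^\varepsilon$ we have $\partial\Phi/\partial u_{ik}=T_i-T_k$. Therefore

$$f^\varepsilon_{ik}=C_{ik}\ \text{ if }T_i>T_k,\qquad f^\varepsilon_{ik}=0\ \text{ if }T_i<T_k . \tag{2.2}$$

Fix $t\ge0$ and let $S=\{i:T_i>t\}$, so that $d\notin S$. For any flow $u$, the sum $\sum_{i\in S}r_i(u)$ is the flow leaving $S$ minus the flow entering $S$. By (2.2), $f^\varepsilon$ fills every link leaving $S$ and uses no link entering $S$, so it maximizes this sum over $U$. Hence (1.1) gives, for every feasible trajectory,

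$$X(t)\ \ge\ \sum_{i\in S}x_i(t)\ \ge\ \sum_{i\in S}\big(a_i-t\,r_i(f^\varepsilon)\big)\ \ge\ \sum_i\Big(a_i+\varepsilon-t\big(r_i(f^\varepsilon)+\varepsilon\big)\Big)^+-n\varepsilon .$$

The last step holds because the positive terms of the last sum are exactly those with $i\in S$.

The flows $f^\varepsilon$ depend neither on $t$ nor on the trajectory. Let $\varepsilon\to0$ along a sequence for which they converge to some $f\in U$. In the limit, $r(f)\ge0$ and (2.1) holds.

□ Lemma 2.2

We can now prove the main theorem. Part (b) contains Theorem 4.2 of [G2].

**Theorem 2.1**

*Consider the single destination model of Section 1.2, with any initial condition $a\ge0$.*

*(a) There is a vector $\rho\ge0$ such that $x^\circ_i(t)=(a_i-t\rho_i)^+$ is a feasible trajectory with a piecewise constant control, and every feasible trajectory satisfies $X(t)\ge X^\circ(t)$ for all $t\ge0$.*

*(b) If a solution exists, then $x^\circ$ is optimal, and every optimal solution $x^*$ has $X^*=X^\circ$. Consequently every feasible trajectory satisfies*

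$$\sum_i x_i(t)\ \ge\ \sum_i x_i^*(t)\qquad\text{for all }t\ge0 .$$

**Proof**

(a) Take $\rho=r(f)$ with $f$ from Lemma 2.2, so that (2.1) is the required inequality. The rate $-\dot x_i^\circ$ equals $\rho_i$ while queue $i$ is occupied, and $0$ once it is empty. Thus $-\dot x^\circ$ is piecewise constant and lies between $0$ and $r(f)$. By Lemma 2.1, each of its values is the net outflow of some flow. These flows form the control.

(b) If a solution exists, then $X^\circ$ vanishes from some time on by (a), so $x^\circ$ is a solution. For any solution $x$,

$$J(x)-J(x^\circ)=\int_0^\infty\big(X(t)-X^\circ(t)\big)\,dt .$$

The integrand is continuous and nonnegative. Hence $x^\circ$ is optimal, and $x$ is optimal exactly when $X=X^\circ$.

□ Theorem 2.1

The control of $x^\circ$ is piecewise constant and its queues never grow. Part (b) therefore also holds when optimality is understood within this smaller class of solutions, as it is in parts of [G2].

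**Conclusion 2.1**

*Suppose that $a\neq0$ and that a solution exists. Then every optimal solution empties the network at the earliest possible time,*

$$t_f^*=\max_{i:\,a_i>0}a_i/\rho_i ,$$

*and $x^\circ$ has at most $n-1$ switches before $t_f^*$.*

Indeed, $X\ge X^\circ=X^*$ for every feasible trajectory, and $X^\circ$ first vanishes at $t_f^*$. The switches of $x^\circ$ occur among the at most $n$ times $a_i/\rho_i$ with $a_i>0$, the last of which is $t_f^*$. This gives Theorem 4.3 and Lemma 5.1(b) of [G2].

□ Conclusion 2.1

## 2.3 Example

**Example 2.1**

Take the network of Example 4.1 in [G2], with $a=(2,5,4)$, and the following flow.

| link | (1,2) | (1,3) | (1,d) | (2,3) | (2,d) | (3,2) | (3,d) |
|---|---|---|---|---|---|---|---|
| capacity | 2 | 1 | 2 | 1 | 1 | 1 | 4 |
| $f$ | 0 | 0 | 2 | 1 | 1 | 0 | 4 |

Here $r(f)=(2,2,3)$. All contents and rates are positive, so we may take $\varepsilon=0$. The emptying times are $T=(1,\tfrac52,\tfrac43)$, and (2.2) holds on every link. Therefore

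$$X^*(t)=(2-2t)^++(5-2t)^++(4-3t)^+ .$$

The switches are at $1$ and $\tfrac43$, and the final time is $\tfrac52$, in agreement with the computation in [G2].

□ Example 2.1

# Chapter 3. Convergence of the Shats–Segall Algorithm

## 3.1 The Algorithm

In this chapter $a\ne0$, a solution is assumed to exist, and linear programs are solved exactly. The algorithm of [G2] maintains a solution and a grid of times between which its control is constant. Coinciding grid times are identified. There are two operations, written as the linear programs (4.26) and (4.27) in [G2].

**Operation 1.** Find a constant control that empties the network in the least time. The grid consists of $0$ and that time.

**Operation 2.** Minimize $J$ over the solutions that keep the current values of $X$ at the grid times and have one freely placed switch in each grid interval. The state at each such switch must be at least the state at the right end of its interval. Add the new switching times to the grid.

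Operation 2 is repeated until it fails to lower $J$.

## 3.2 Convergence

We use one observation, which is also Theorem 4.1 of [G2]. Replace a control on an interval by its average there. The average lies in $U$, and the state now moves along the segment between the same two nonnegative end states. Thus any polygon inscribed in $x^\circ$ is a feasible trajectory, and its queues never grow.

The argument below is the chord argument familiar from Eisner and Severance [C4].

**Theorem 3.1: Convergence Theorem**

*Under the assumptions of Section 3.1, the algorithm stops with an optimal solution after at most $n$ applications of Operation 2.*

**Proof**

The function $X^\circ$ is convex and piecewise linear, with at most $n-1$ corners in $(0,t_f^*)$. We first show that the current $X$ is always the linear interpolant of $X^\circ$ on the grid. By averaging and Conclusion 2.1, Operation 1 returns the time $t_f^*$, so this is true at the start.

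Suppose it is true before an application of Operation 2. On a grid interval $[\alpha,\beta]$, let $c$ be the chord of $X^\circ$ and put $h=c-X^\circ$. Then $h$ is concave and vanishes at $\alpha$ and $\beta$. A candidate $x$ that switches at $\sigma\in[\alpha,\beta]$ lowers the cost on this interval by the signed area of a triangle. By Theorem 2.1, this gain satisfies

$$\tfrac12(\beta-\alpha)\big(c(\sigma)-X(\sigma)\big)\ \le\ \tfrac12(\beta-\alpha)\,h(\sigma)\ \le\ \tfrac12(\beta-\alpha)\max h .$$

Choose a maximizer of $h$ in every interval, and inscribe a polygon in $x^\circ$ at these times and the grid times. This polygon is a candidate, and it attains all the bounds at once. Every minimizer in Operation 2 must therefore have $X(\sigma)=X^\circ(\sigma)$ and $h(\sigma)=\max h$ in every interval.

This proves the interpolation property for the new grid. It also shows that $J$ fails to fall exactly when $h\equiv0$ in every interval, that is, when the current solution is optimal.

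It remains to count the steps. If $(\alpha,\beta)$ contains a corner of $X^\circ$, then $\max h>0$. The maximizers of $h$ then form a point or a closed segment inside $(\alpha,\beta)$, whose ends are corners. Hence both $(\alpha,\sigma]$ and $[\sigma,\beta)$ contain a corner, and each of $(\alpha,\sigma)$ and $(\sigma,\beta)$ contains fewer corners than $(\alpha,\beta)$.

After at most $n-1$ applications, no grid interval has a corner in its interior, so $X=X^\circ$. One more application detects this.

□ Theorem 3.1

The bound concerns the number of linear programs. Their size may double from one step to the next.

# Chapter 4. Conclusions

## 4.1 Discussion

The main difficulty is to make one trajectory optimal for all times together. Relation (2.2) resolves it, since a single flow maximizes the net outflow of every set $\{i:T_i>t\}$. The proof needs only compactness and the first derivative test.

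Compared with [G2], it removes the optimal control theory, the prior structural results and the induction on switches. Compared with the time-expanded argument, it needs neither lexicographic flow theory nor a passage from discrete to continuous time, and it gives the form of the optimal trajectory directly.

Compared with a static convex program under linear constraints, as in [G3] and [G4], it has no active constraints coupling different links, and Lemma 2.1 does the work of flow relaxation. This last comparison rests on the method as summarized by those authors. We have not compared their full proofs line by line, and we claim no priority for any single step.

The argument also covers constant inputs $b\ge0$, the setting of [G3], provided that some flow $u^0$ has $r(u^0)\ge b$. Replace $r$ by $r-b$ throughout, and use $u^0$ in place of $0$ in Lemma 2.2. The proofs of both lemmas and of Theorem 2.1(a) are otherwise unchanged.

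## 4.2 Suggestions for Further Work

The single destination is used in treating the constraint set as a box, since several destinations would share each capacity. Unity weightings are used in comparing $X$ with the content of a set of nodes. It would be useful to identify networks with several destinations, or with priorities, for which a rule like (2.2) still determines an optimal solution.

# References

### 1. Dynamic Routing

[G1] Segall, A., "The Modeling of Adaptive Routing in Data-Communication Networks," *IEEE Trans. on Communications*, COM-25 (1977), 85–95.

[G2] Shats, S., and Segall, A., "Open-Loop Solutions for the Dynamic Routing Problem," Report LIDS-R-992, Massachusetts Institute of Technology, May 1980.

[G3] Hajek, B., and Ogier, R.G., "Optimal Dynamic Routing in Communication Networks with Continuous Traffic," *Networks*, 14 (1984), 457–487.

[G4] Sasaki, G., and Hajek, B., "Optimal Dynamic Routing in Single Commodity Networks by Iterative Methods," *IEEE Trans. on Communications*, COM-35, No. 11, November 1987.

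### 2. Network Flows

[F1] Minieka, E., "Maximal, Lexicographic, and Dynamic Network Flows," *Operations Research*, 21 (1973), 517–527.

[F2] Megiddo, N., "Optimal Flows in Networks with Multiple Sources and Sinks," *Mathematical Programming*, 7 (1974), 97–107.

[F3] Baumann, N., and Skutella, M., "Earliest Arrival Flows with Multiple Sources," *Mathematics of Operations Research*, 34 (2009), 499–512.

[F4] Fleischer, L.K., "Faster Algorithms for the Quickest Transshipment Problem," *SIAM J. Optimization*, 12 (2001), 18–35.

[F5] Ford, L.R., and Fulkerson, D.R., *Flows in Networks*, Princeton University Press, 1962.

### 3. Convex and Parametric Optimization

[C1] Eisenberg, E., and Gale, D., "Consensus of Subjective Probabilities: The Pari-Mutuel Method," *Annals of Mathematical Statistics*, 30 (1959), 165–168.

[C2] Kelly, F.P., "Charging and Rate Control for Elastic Traffic," *European Trans. on Telecommunications*, 8 (1997), 33–37.

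[C3] Fujishige, S., "Lexicographically Optimal Base of a Polymatroid with Respect to a Weight Vector," *Mathematics of Operations Research*, 5 (1980), 186–196.

[C4] Eisner, M.J., and Severance, D.G., "Mathematical Techniques for Efficient Record Segmentation in Large Shared Databases," *J. ACM*, 23 (1976), 619–635.
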